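\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\myParagraph}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\title{Spectral Deflation Is Universal for Fixed-Degree\\ Matrix Filters with Side Information}
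\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon and factorization-free semidefinite programming solvers evaluate a matrix function by a polynomial of fixed degree, helped by numbers obtained in some other way: a norm, adaptive coefficients, or the factorization of a sketch.
We prove that, in exact arithmetic, spectral deflation matches every such scheme on every spectrum.
Let a polynomial map of bounded total degree, and of degree $D$ in the entries of the input, receive $B$ arbitrary real numbers chosen after the input is seen.
Suppose it approximates the polar factor to spectral error $\varepsilon\le1$ on even a $2^{-B}$ fraction of the matrices with given singular values.
Then exactly deflating at most $C\sqrt B$ singular triplets and applying one odd scalar polynomial of degree at most $D$ gives error $\varepsilon+\eta$ on all of these matrices.
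The constant $C$ is not explicit, and it depends only on the total degree and on $\eta$.
The polynomial and the triplets, which need not be the dominant ones, are chosen from the spectrum.
The result extends to every spectral function, including the positive semidefinite projection, with $\eta$ scaled by the size of the function.
It also yields sharp limits for all such schemes on power-law spectra.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Matrix products are the cheapest dense operation on a GPU, so spectral functions are often computed by a polynomial of fixed degree.
Such a computation is never purely polynomial.
It also uses numbers that come from a division, a square root, or a small factorization.
Collecting these numbers in a vector $z$, we can write it as
\begin{equation}
Y=F(A,z)\approx f(A),\qquad z=z(A)\in\R^{B},
\label{eq:filter}
\end{equation}
where $F$ is a polynomial map.
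We call $z$ the \emph{side information}.

\myParagraph{Two applications}
The Muon optimizer approximates the polar factor of a momentum matrix by a few Newton--Schulz steps \citep{jordan}.
Factorization-free solvers for semidefinite programs approximate the projection onto the positive semidefinite (PSD) cone by a composite polynomial \citep{kang}.
In both, the side information is a single normalization constant, and spectral components far below that scale remain unresolved.

\myParagraph{Uses of side information}
\citet{sun} improve both applications by \emph{spectral deflation}: they remove the dominant components, filter the rescaled remainder, and put the removed part back.
They prove that exact deflation lowers the error of the classical Newton--Schulz filters.
There are many other ways to use side information.
One can fit the coefficients to the input \citep{prism,topollai}, rescale rows and columns, or build a preconditioner from a sketch, and any of these can be repeated between iterations.
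The resulting map need not act on the spectrum alone.
This leads to the question we study:
\begin{center}
\emph{Can any use of side information make a fixed-degree filter more accurate than deflation does?}
\end{center}
Up to a constant factor in the rank and an arbitrarily small loss in accuracy, the answer is no.
Whatever $k^2$ numbers achieve, a deflation of rank $O(k)$ achieves too.

\myParagraph{Contributions}
We work in exact arithmetic, with filters of bounded total degree.
(i) We prove a normal form (Theorem~\ref{thm:main}).
If the output of a filter of degree $D$ is bounded, then its mean action on the spectrum is close to a scalar polynomial of degree $D$ at all but $O(\sqrt B)$ spectral values.
The spectrum is arbitrary, and the side information may have infinite precision and may depend discontinuously on the input.
(ii) We deduce that deflation is optimal spectrum by spectrum, both for spectral-norm error and for the alignment used in analyses of Muon (Corollary~\ref{cor:opt}).
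Here deflation may remove components from any part of the spectrum, and its polynomial may be tuned to the spectrum.
(iii) For spectral magnitudes $i^{-\gamma}$ and $B=o(n^2)$, we show that the PSD projection has spectral error $\Omega(B^{-\gamma/2})$.
If also $B\to\infty$, we determine the best possible alignment up to $o(1)$, and find a transition at $\gamma=1$ (Proposition~\ref{prop:power}).

\myParagraph{Organization}
\S\ref{sec:universal} sets up the model and states the normal form, \S\ref{sec:power} treats power-law spectra, and \S\ref{sec:conclusion} concludes.
Appendix~\ref{app:related} discusses earlier work.
The remaining proofs are in Appendices~\ref{app:main} and~\ref{app:power}.

\section{Universality of Spectral Deflation}
\label{sec:universal}

\myParagraph{Notation}
We write $\norm{\cdot}_2$, $\norm{\cdot}_F$, and $\norm{\cdot}_*$ for the spectral, Frobenius, and nuclear norms, and $\sigma_r(L)$ for the $r$th singular value of a linear map $L$.
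Divided differences are written $g[\mu_0,\ldots,\mu_m]$, and $\circ$ is the entrywise product.

\subsection{Filters with Side Information}

We fix a spectrum and let the vectors vary.
The input is $A=U\Lambda V^{\top}=\sum_i\lambda_iu_iv_i^{\top}$, with $\Lambda$ a fixed diagonal matrix, in one of two models.
\begin{itemize}
\item In the \emph{symmetric model}, $\Lambda$ is real and square, and $U=V$ is a Haar orthogonal matrix.
\item In the \emph{rectangular model}, $\Lambda$ is nonnegative and of any shape, and $U,V$ are independent Haar orthogonal matrices.
\end{itemize}
We put $f(A):=\sum_if(\lambda_i)u_iv_i^{\top}$, where $f$ is taken to be odd in the rectangular model.
The polar factor is the case $f=\sign$, and the PSD projection is the symmetric case $f(x)=\max\{x,0\}$.

A \emph{$(D,\Delta,B)$-filter}, with $B\ge1$, is a matrix-valued polynomial map $F(A,z)$ in the entries of $A$ and of $z\in\R^B$.
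It has degree at most $D$ in $A$ and total degree at most $\Delta$, where $1\le D\le\Delta$.
Its coefficients are arbitrary and may depend on $\Lambda$.
The side information $z(A)$ is any measurable function, and we do not charge for computing it.
A fixed number of rounds of matrix products, entrywise products, and linear maps gives a filter with bounded $\Delta$.

\begin{example}[Sketched deflation]
The deflated polar routine of \citet{sun} forms a sketch $S=(AA^{\top})^JA\Omega$ with $r$ columns.
Its filter is started from a matrix of the form $z_0A+Sz_1S^{\top}A$, with $z_0\in\R$ and $z_1\in\R^{r\times r}$.
These numbers absorb the orthonormalizations, the small SVD, the gate, and the padding.
For each draw of $\Omega$, the routine is therefore a filter with $B=r^2+1$.
\end{example}

We compare general filters with the following special ones.
For a set $\cE$ of indices and a scalar polynomial $p$, odd in the rectangular model, the \emph{deflated filter} of rank $\abs{\cE}$ is
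\begin{equation}
\widehat Y:=p(R)+\sum_{i\in\cE}\bigl(f(\lambda_i)-p(0)\bigr)u_iv_i^{\top},
\qquad
R:=A-\sum_{i\in\cE}\lambda_iu_iv_i^{\top}.
\label{eq:deflated}
\end{equation}
It acts as $f$ on the components in $\cE$ and as $p$ on the others.

\subsection{The Normal Form}

Let $\cA$ be a measurable set of inputs of positive probability, for example those on which the filter succeeds, and let $Y=F(A,z(A))$.
The \emph{response} of the filter on $\cA$ is
\begin{equation}
g(\lambda_i):=\E\bigl[u_i^{\top}Yv_i\mid A\in\cA\bigr].
\label{eq:response}
\end{equation}
For a set $\cI\subset\R$, let $U_{\cI}$ and $V_{\cI}$ collect the $u_i$ and $v_i$ with $\lambda_i\in\cI$.
Changes of $(U,V)$ that leave $A$ unchanged preserve the conditional law.
Hence, when $U_{\cI}^{\top}YV_{\cI}$ is bounded, its conditional mean is diagonal, and the right side of \eqref{eq:response} depends only on $\lambda_i$.
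For the same reason, $g(0)=0$ in the rectangular model.

\begin{theorem}[Normal form of a filter with side information]
\label{thm:main}
For every $\Delta\ge1$ and $\eta>0$ there is a constant $C=C(\Delta,\eta)$ with the following property.
In either model, let $\Lambda$ and $\cI$ be arbitrary and let $F$ be a $(D,\Delta,B)$-filter.
Suppose that $\Pr[\cA]\ge2^{-B}$ and that $\norm{U_{\cI}^{\top}YV_{\cI}}_2\le1$ on $\cA$.
Then there is a polynomial $p$ of degree at most $D$, odd in the rectangular model, such that
\begin{equation}
\#\bigl\{i:\ \lambda_i\in\cI,\ \abs{g(\lambda_i)-p(\lambda_i)}>\eta\bigr\}\le C\sqrt B .
\label{eq:main}
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:main}.
In words, side information buys $O(\sqrt B)$ exceptional spectral values and no additional degree.
The constant does not depend on the dimension, the condition number, or any spectral gap.

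\myParagraph{Why averaging is not enough}
If one polynomial were used on all inputs, averaging it over rotations would turn it into a scalar polynomial.
With side information, each polynomial $F(\cdot,z)$ may be used only on a set of measure zero, and it may be enormous elsewhere.
We replace averaging by differentiation.
A B\'ezout count shows that a small error has a small derivative in all but a few directions.
We differentiate $D+1$ times along complex triangular directions, which leave the spectrum unchanged.
This annihilates $F$ and leaves the divided differences of $g$ of order $D+1$, which must therefore be small.

\subsection{Optimality on Every Spectrum}

Call $Y$ \emph{$\alpha$-aligned} if $\norm{Y}_2\le1$ and $\inprod{A}{Y}\ge\alpha\norm{A}_*$.
The polar factor is $1$-aligned, and conditions of this form are used to prove convergence of inexact Muon \citep[Assumption~2.1]{choudhury}.

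\begin{corollary}[Deflation matches every filter]
\label{cor:opt}
Let $F$ be a $(D,\Delta,B)$-filter, let $\Pr[\cA]\ge2^{-B}$, and let $C=C(\Delta,\eta)$.
\begin{enumerate}
\item[(i)] Suppose $\norm{Y-f(A)}_2\le\varepsilon$ on $\cA$, and $\abs{f(\lambda_i)}\le\varphi$ for all but $k$ indices, where $\varphi>0$.
Then some deflated filter of degree at most $D$ and rank at most $k+C\sqrt B$ satisfies
\[
\norm{\widehat Y-f(A)}_2\le\varepsilon+\eta(\varepsilon+\varphi).
\]
\item[(ii)] Suppose $Y$ is $\alpha$-aligned on $\cA$.
Then some deflated filter for $f=\sign$, of degree at most $D$ and rank at most $C\sqrt B$, satisfies $\norm{\widehat Y}_2\le1+\eta$ and $\inprod{A}{\widehat Y}\ge(\alpha-\eta)\norm{A}_*$.
\end{enumerate}
Both conclusions hold for every $A$ with spectrum $\Lambda$.
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:main} to $F/(\varepsilon+\varphi)$ with $\cI=\{\abs f\le\varphi\}$, and scale $p$ back.
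The response of $F$ is within $\varepsilon$ of $f$.
Let $\cE$ consist of the indices counted in \eqref{eq:main} and those with $\lambda_i\notin\cI$.
For (ii), take $\cI=\R$ and the same choice of $\cE$, and use $\abs g\le1$ and $\sum_i\lambda_ig(\lambda_i)\ge\alpha\norm A_*$.
\end{proof}

For the polar factor, (i) applies with $k=0$ and $\varphi=1$.
For the PSD projection, $\varphi$ can be the $(k+1)$st largest eigenvalue magnitude, so the loss is measured on the scale of the deflated residual.

The corollary also covers branching and randomization.
Suppose a randomized method succeeds with probability $1/2$, and uses $B$ real numbers together with $B'$ bits that select the polynomial.
For some seed and some value of the bits it succeeds with probability at least $2^{-B'-1}$.
The corollary then applies with $B+B'+1$ in place of $B$.

\myParagraph{Scope}
The comparison is between a $k\times k$ block of side information and a deflation of rank $O(k)$.
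It is not a comparison at equal storage, since the deflated vectors have $O(nk)$ entries for an $n\times n$ input.
The polynomial $p$ has the same degree as $F$, but it may need more matrix products.
The proof gives no usable value of $C$, so the results concern scaling with $n$ and $B$ at a fixed degree.

\section{Power-Law Spectra}
\label{sec:power}

Theorem~\ref{thm:main} reduces questions about all filters to questions about one scalar polynomial.
We carry this out for $n\times n$ inputs whose spectra decay like a power.

\begin{proposition}[Limits on power-law spectra]
\label{prop:power}
Fix $\gamma>0$ and $\Delta\ge4$, and consider filters of total degree at most $\Delta$ with $B$ numbers of side information.
\begin{enumerate}
\item[(i)] Take the symmetric model with $\lambda_i=(-1)^ii^{-\gamma}$.
There are $c_0,C_0>0$, depending only on $\gamma$ and $\Delta$, such that the following holds for $n\ge C_0\sqrt B$.
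Every filter that approximates the PSD projection to spectral error $\varepsilon$ with probability at least $2^{-B}$ has $\varepsilon\ge c_0B^{-\gamma/2}$.
\item[(ii)] Take the rectangular model with $\lambda_i=i^{-\gamma}$.
Let $\alpha^\star$ be the supremum of the $\alpha$ for which some filter is $\alpha$-aligned with probability at least $1/2$.
If $B\to\infty$ and $B=o(n^2)$, then
\[
\alpha^\star=o(1)+
\begin{cases}
0,&\gamma<1,\\
\log B/(2\log n),&\gamma=1,\\
1,&\gamma>1.
\end{cases}
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:power}.
In (i), restoring the $\lfloor\sqrt B\rfloor$ dominant eigenpairs and discarding the rest already gives error at most $B^{-\gamma/2}$.
No filter improves on this by more than a constant factor.
In (ii), $\alpha^\star$ equals, up to $o(1)$, the share of the nuclear norm held by the largest $\sqrt B$ singular values.
The case $\gamma<1$ shows that a dimension-free alignment at fixed degree requires $\Omega(n^2)$ numbers.
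This supports the choice of \citet{sun} to make the sketch width proportional to the dimension.
The case $\gamma=1$ shows that the exponent $1/2$ in \eqref{eq:main} cannot be lowered, even when $B=n^{\beta}$ with $0<\beta<2$.

\section{Conclusion}
\label{sec:conclusion}

On any given spectrum, a filter of bounded total degree with $B$ numbers of side information is matched, up to a small tolerance, by a deflation of rank $O(\sqrt B)$ and a scalar polynomial of the same degree.
Two quantitative questions remain open.
The first is whether $C(\Delta,\eta)$ can be taken polynomial in $\Delta/\eta$.
The second is whether the number of matrix products can be preserved along with the degree.

\begin{thebibliography}{99}\small
\bibitem[Amsel et~al.(2025)]{amsel} N.~Amsel, D.~Persson, C.~Musco, and R.~M. Gower. The Polar Express: optimal matrix sign methods and their application to the Muon algorithm. arXiv:2505.16932, 2025.
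\bibitem[Chewi et~al.(2023)]{chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. In \emph{FOCS}, 2023.
\bibitem[Choudhury et~al.(2026)]{choudhury} S.~Choudhury, X.~Cheng, M.~Tak\'a\v{c}, S.~Na, and M.~Kolar. Muon with Nesterov momentum: heavy-tailed noise and (randomized) inexact polar decomposition. arXiv:2605.06884, 2026.
\bibitem[Derezi\'nski et~al.(2026)]{derezinski} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem[Dev et~al.(2026)]{dev} B.~Dev, S.~Bohara, M.~Tak\'a\v{c}, and S.~Horv\'ath. CacheMuon: using temporal preconditioning to approximate polar factor. arXiv:2606.16371, 2026.
\bibitem[Fox et~al.(2012)]{fox12} J.~Fox, M.~Gromov, V.~Lafforgue, A.~Naor, and J.~Pach. Overlap properties of geometric expanders. \emph{J. Reine Angew. Math.}, 671, 2012.
\bibitem[Fox et~al.(2016)]{fox16} J.~Fox, J.~Pach, and A.~Suk. A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. \emph{SIAM J. Comput.}, 45, 2016.
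\bibitem[Garg et~al.(2026)]{garg} S.~Garg, S.~He, Y.~Li, P.~A. Papakonstantinou, and X.~Yang. Systematic data structure lower bounds via the query-with-sketch model. arXiv:2609.18024, 2026.
\bibitem[Green and Tao(2009)]{green} B.~Green and T.~Tao. The distribution of polynomials over finite fields, with applications to the Gowers norms. \emph{Contrib. Discrete Math.}, 4, 2009.
\bibitem[Halko et~al.(2011)]{halko} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness. \emph{SIAM Review}, 53, 2011.
\bibitem[Higham(2008)]{higham} N.~J. Higham. \emph{Functions of Matrices}. SIAM, 2008.
\bibitem[Horn and Johnson(2013)]{horn} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.
\bibitem[Jordan et~al.(2024)]{jordan} K.~Jordan et~al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem[Kang et~al.(2025)]{kang} S.~Kang, H.~Han, A.~Groudiev, and H.~Yang. Factorization-free orthogonal projection onto the positive semidefinite cone with composite polynomial filtering. arXiv:2507.09165, 2025.
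\bibitem[Littlestone and Warmuth(1986)]{littlestone} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem[Minsky and Papert(1969)]{minsky} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem[Reichel(1990)]{reichel} L.~Reichel. Newton interpolation at Leja points. \emph{BIT}, 30, 1990.
\bibitem[Sun et~al.(2026)]{sun} H.~Sun, S.~Kang, and H.~Yang. Spectral deflation for factorization-free matrix filtering in Muon and semidefinite programming. arXiv:2609.21102, 2026.
\bibitem[Topollai and Choromanska(2026)]{topollai} K.~Topollai and A.~Choromanska. Cost-free spectral estimation for adaptive Newton--Schulz in matrix optimizers. arXiv:2609.33047, 2026.
\bibitem[Yang et~al.(2026)]{prism} S.~Yang, Z.~Wang, O.~Balabanov, N.~B. Erichson, and M.~W. Mahoney. PRISM: distribution-free adaptive computation of matrix functions for accelerating neural network training. arXiv:2601.22137, 2026.
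\bibitem[Yomdin and Comte(2004)]{yomdin} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Polynomial filters and deflation.}
The closest work is \citet{sun}, whose analysis compares a given scalar filter with and without deflation.
\citet{amsel} and \citet{kang} prove minimax optimality among compositions of odd scalar polynomials, and \citet{topollai} bound the error of such compositions from below.
These results concern scalar filters on an interval.
Theorem~\ref{thm:main} allows all polynomial maps of the entries, with input-dependent parameters.
It says nothing about methods that store a full preconditioner, such as that of \citet{dev}, since they have $B$ of order $n^2$.

\paragraph{Normal forms and side information.}
The reduction of a multivariate polynomial to a univariate one by averaging goes back to \citet{minsky}.
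For algorithms that see a matrix only through matrix--vector products, \citet{chewi} and \citet{derezinski} reduce adaptive methods to block Krylov methods.
Those arguments rely on most of the matrix being unobserved, whereas a filter reads every entry.
\citet{garg} study matrix powering with stored bits and bound the number of entries probed, which is a different resource from degree.

\paragraph{Tools.}
Lemma~\ref{lem:scalar} uses Leja ordering \citep{reichel}, sample compression \citep{littlestone}, and the density theorem for semialgebraic relations \citep{fox12,fox16}.
Lemma~\ref{lem:flat} combines B\'ezout's theorem with the area formula, a standard method in tame geometry \citep{yomdin}.
The repeated differentiation in Lemma~\ref{lem:block} is inspired by Weyl differencing and by the principle that biased polynomials have low rank \citep{green}.

\section{Proof of Theorem~\ref{thm:main}}
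\label{app:main}

The proof has four steps.
First, if $g$ is far from every polynomial, we find $D+2$ large groups of spectral values on which all scaled divided differences are of order one.
Second, we show that a small polynomial map has a small derivative outside a subspace of low dimension.
Third, we use this fact $D+1$ times to rule out a low-degree approximation on the complex Hermitian matrices built from these groups.
Fourth, we construct such an approximation from the filter.
Throughout, $m:=D+1$.
A \emph{transversal} of sets $C_0,\ldots,C_m$ is an element of $C_0\times\cdots\times C_m$.

\subsection{Groups of Spectral Values}

We use the following density theorem \citep{fox12,fox16}.
Let $P_0,\ldots,P_m$ be finite subsets of $\R^3$.
Suppose that a semialgebraic relation holds for a fraction $\delta>0$ of their transversals.
Then it holds for all transversals of some subsets $P_j'\subset P_j$ with $\abs{P_j'}\ge\delta'\abs{P_j}$.
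Here $\delta'>0$ depends only on $\delta$, $m$, and the number and degrees of the polynomials that define the relation.

\begin{lemma}[Groups and weights]
\label{lem:scalar}
Let $(\lambda_a)$ be a finite family of reals and let $\abs{g(\lambda_a)}\le1$.
Suppose that every polynomial of degree less than $m$ differs from $g$ by more than $\eta$ at more than $K$ indices.
Then there are disjoint index sets $C_0,\ldots,C_m$, each of size at least $c_mK$ with $c_m>0$ depending only on $m$, and weights $w(a,c)>0$ for $a\in C_i$, $c\in C_l$, $i<l$, such that
\begin{align}
w(a,c)&\le\abs{\lambda_c-\lambda_a},\label{eq:w1}\\
w(a,b)\,w(b,c)&\le w(a,c)\,\abs{\lambda_c-\lambda_b}
\qquad(a\in C_{j-1},\ b\in C_j,\ c\in C_l,\ l>j),\label{eq:w2}
\end{align}
and, for every transversal,
\begin{equation}
\kappa(a_0,\ldots,a_m):=g[\lambda_{a_0},\ldots,\lambda_{a_m}]\prod_{j=1}^m w(a_{j-1},a_j)
\quad\text{satisfies}\quad 4^{-m}\eta\le\abs\kappa\le2^m .
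\label{eq:w3}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: witnesses.}
For a tuple $(a_0,\ldots,a_m)$, write $\mu_j=\lambda_{a_j}$ and $\omega_j(x)=\prod_{i<j}(x-\mu_i)$.
Call the tuple an \emph{$\eta$-witness} if the $\mu_j$ are distinct and
\begin{equation}
\abs{\omega_i(\mu_l)}\le\abs{\omega_i(\mu_i)}\quad(i<l),
\qquad
\abs{\omega_m(\mu_m)\,g[\mu_0,\ldots,\mu_m]}>\eta .
\label{eq:leja}
\end{equation}
The last quantity is the error at $\mu_m$ of the interpolant of $g$ at $\mu_0,\ldots,\mu_{m-1}$.
We record two facts.

(a) On a nonempty index set that contains no $\eta$-witness, $g$ is within $\eta$ of its interpolant at some $m$ or fewer of the points.
Indeed, choose $\mu_0,\ldots,\mu_{m-1}$ in turn to maximize $\abs{\omega_j}$ on the set, stopping if the distinct values run out.
A point with error above $\eta$ would complete a witness.

(b) For a witness and any function $h$, we have $\abs{\omega_m(\mu_m)h[\mu_0,\ldots,\mu_m]}\le2^m\max_j\abs{h(\mu_j)}$.
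Indeed, put $\beta_i=\omega_i(\mu_i)h[\mu_0,\ldots,\mu_i]$.
Newton's formula reads $h(\mu_l)=\sum_{i\le l}\beta_i\,\omega_i(\mu_l)/\omega_i(\mu_i)$, so $\abs{\beta_l}\le\abs{h(\mu_l)}+\sum_{i<l}\abs{\beta_i}$.

\emph{Step 2: a product of witnesses.}
Let $\mathcal W$ be the union of a maximal family of disjoint $\eta$-witnesses.
Applying (a) to its complement gives $\abs{\mathcal W}>K$.
Put $\eta'=2^{-m}\eta$.
By (b) with $h=g-p$, every polynomial $p$ of degree less than $m$ misses $g$ by more than $\eta'$ on at least a fraction $1/(m+1)$ of $\mathcal W$.

Draw $t$ independent uniform indices from $\mathcal W$.
If they contain no $\eta'$-witness, then by (a) the interpolant at some $m$ or fewer of them is within $\eta'$ of $g$ at all the others.
This has probability at most $t^m\bigl(1-\frac1{m+1}\bigr)^{t-m}$, which is below $1/2$ for a suitable $t=t(m)$.
Hence at least a fraction $t^{-m-1}/2$ of the tuples in $\mathcal W^{m+1}$ are $\eta'$-witnesses.
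Apply the density theorem to the points $(a,\lambda_a,g(\lambda_a))$.
It gives sets $C_j$ of size $\Omega_m(K)$, all of whose transversals are $\eta'$-witnesses.
These sets are disjoint, because the values in a witness are distinct.

\emph{Step 3: separating the last group.}
Any two finite families of reals contain halves that lie on opposite sides of a point, as one sees by comparing medians.
For each $j<m$, apply this to the values on $C_j$ and $C_m$.
We obtain $\abs{\lambda_c-\lambda_a}=x_a+y_c$ with $x_a,y_c\ge0$, for $a\in C_j$ and $c\in C_m$.
Apply it again to $(x_a)$ and $(y_c)$, so that either always $x_a\ge y_c$ or always $x_a\le y_c$.
Set $\psi(a)=x_a$ in the first case and $\psi(a)=1$ in the second.
Then $\psi>0$, and for each $c\in C_m$,
\begin{equation}
\psi(a)/\abs{\lambda_c-\lambda_a}\ \text{ varies by a factor of at most $2$ over }a\in C_j .
\label{eq:psi}
\end{equation}

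\emph{Step 4: the weights.}
For $c\in C_l$ and $j\le l$, define
\[
\pi_j(c):=\prod_{i=j}^{l-1}\ \max_{b\in C_i}\frac{\psi(b)}{\abs{\lambda_c-\lambda_b}} .
\]
Let $\rho=1$ on $C_0$.
For $c\in C_l$ with $l\ge1$, and $a\in C_i$ with $i<l$, define
\[
\rho(c):=\max_{j<l,\ b\in C_j}\frac{\rho(b)\psi(b)\pi_{j+1}(c)}{\abs{\lambda_c-\lambda_b}},
\qquad
w(a,c):=\frac{\rho(a)\psi(a)\pi_{i+1}(c)}{\rho(c)} .
\]
The definition of $\rho$ gives \eqref{eq:w1}.
Inequality \eqref{eq:w2} reduces to $\psi(b)\pi_{j+1}(c)\le\pi_j(c)\abs{\lambda_c-\lambda_b}$, which holds by the definition of $\pi_j$.

Fix a transversal with $a_m=c$, and put $\Pi:=\prod_jw(a_{j-1},a_j)=\rho(c)^{-1}\prod_{j<m}\psi(a_j)$.
Using \eqref{eq:w2} repeatedly from the right, and then \eqref{eq:w1}, gives $\Pi\le\prod_{j<m}\abs{\lambda_c-\lambda_{a_j}}$.

For a lower bound, unroll the maxima that define $\rho(c)$.
Each group is used exactly once.
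We obtain a transversal $(b_0,\ldots,b_m)$ with $b_m=c$ and a chain $0=i_0<\cdots<i_r=m$ such that, with $\mu$ and $\omega$ referring to this new transversal,
\[
\rho(c)=\prod_{j<m}\psi(b_j)\ \prod_{t=1}^r\frac{\abs{\omega_{i_{t-1}}(\mu_{i_t})}}{\abs{\omega_{i_t}(\mu_{i_t})}}
\le\prod_{j<m}\frac{\psi(b_j)}{\abs{\lambda_c-\lambda_{b_j}}}
\le2^m\prod_{j<m}\frac{\psi(a_j)}{\abs{\lambda_c-\lambda_{a_j}}}.
\]
The first inequality uses \eqref{eq:leja} and telescopes, and the second is \eqref{eq:psi}.
Thus $\Pi\ge2^{-m}\prod_{j<m}\abs{\lambda_c-\lambda_{a_j}}$.
Now \eqref{eq:w3} follows from the witness property and (b).
\end{proof}

Properties \eqref{eq:w1}--\eqref{eq:w3} persist when the groups are replaced by subsets.

\subsection{Small Values Force Small Derivatives}

Let $\mathrm U(\nu)$ be the unitary group with the Frobenius metric and let $N:=\nu^2$ be its dimension.
Fractions of $\mathrm U(\nu)$ refer to Haar probability.
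We write $\mathrm D_WQ$ for the derivative along $\mathrm U(\nu)$ with the other arguments fixed.

\begin{lemma}[Derivative bound]
\label{lem:flat}
For every $d$ there is $C_d$ with the following property.
Let $B'\le N$ and $N'\le dN$.
Let $Q:\mathrm U(\nu)\times\R^{B'}\to\R^{N'}$ and the real functions $h_1,\ldots,h_d$ be polynomials of degree at most $d$ in $(\operatorname{Re}W,\operatorname{Im}W,z)$.
Call $(W,z)$ admissible if $\norm{Q(W,z)}<\epsilon\sqrt\nu$ and all $h_i(W,z)>0$.
If a fraction $q>0$ of the $W$ have an admissible $z$, then a fraction at least $q/4$ have an admissible $z$ with
\[
\sigma_{B'+r}\bigl(\mathrm D_WQ(W,z)\bigr)\le\epsilon\,\bigl(C_d^N/q\bigr)^{1/r}\qquad\text{for all }r\ge1 .
\]
\end{lemma}

\begin{proof}
We first choose $z$ algebraically.
Add the constraints $h_0:=\epsilon^2\nu-\norm Q^2>0$ and $h_{d+1}:=R^2-\norm z^2>0$, with $R$ so large that a fraction $q/2$ of the $W$ still have an admissible $z$.
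Put $h=\prod_ih_i$.
By Sard's theorem and Fubini's theorem, some $v\in\R^{B'}$ is a regular value of $z\mapsto\nabla_z\log h(W,z)$ for almost every $W$.
On each nonempty admissible fiber, $\log h-\inprod vz$ tends to $-\infty$ at the boundary, so it has a critical point.

Let $\mathcal M$ be the set of admissible $(W,z)$ at which $\nabla_zh=hv$ and $\nabla_z^2\log h$ is nonsingular.
It is an $N$-dimensional manifold.
Its projection to $\mathrm U(\nu)$ is a local diffeomorphism whose image has measure at least $q/2$.
On a sheet $z=z(W)$ of $\mathcal M$, let $M$ be the total derivative of $W\mapsto Q(W,z(W))/\epsilon$.

The map $\Phi=(W,Q/\epsilon)$ sends $\mathcal M$ into the ball of radius $\sqrt{2\nu}$ in $\R^{2N+N'}$.
Its volume element is $\det(I+M^{\top}M)^{1/2}\,\mathrm dW$.
By the Cauchy--Binet formula, this is at most the sum of the absolute Jacobians of the projections of $\Phi$ onto $N$ coordinates.
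There are at most $2^{2N+N'}$ such projections.

Fix one of them.
A regular preimage of a point is a nonsingular solution of $2N+B'$ real polynomial equations in as many unknowns.
These are the $N$ equations $W^*W=I$, the $B'$ equations $\nabla_zh=hv$, and the $N$ equations that prescribe the point.
Their degrees are bounded in terms of $d$, so B\'ezout's theorem allows at most $e^{O_d(N)}$ regular preimages.
By the area formula, the integral of the absolute Jacobian is at most $e^{O_d(N)}$ times the volume of an $N$-ball of radius $\sqrt{2\nu}$.
That volume is at most $(4\pi e/\nu)^{N/2}$, whereas
\[
\operatorname{vol}\mathrm U(\nu)=(2\pi)^{\nu(\nu+1)/2}\Big/\prod_{k<\nu}k!\ \ge\ \nu^{-N/2}.
\]

Hence the Haar mean of $\sum_{\text{sheets}}\det(I+M^{\top}M)^{1/2}$ is at most $C_d^N/4$ for a suitable $C_d$.
By Markov's inequality, outside a set of measure $q/4$ every sheet satisfies $\sigma_r(M)^r\le C_d^N/q$ for all $r$.
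Finally, $\mathrm D_WQ-\epsilon M$ has rank at most $B'$ by the chain rule.
\end{proof}

\subsection{Differentiating Along Triangular Directions}

\begin{lemma}[No low-degree approximation on the groups]
\label{lem:block}
Fix $m$ and $\eta>0$.
There is no sequence of the following data with $s\to\infty$.
\begin{itemize}
\item Groups $C_0,\ldots,C_m$ of size $s$, values $\lambda_a$, a function $g$, and weights satisfying \eqref{eq:w1}--\eqref{eq:w3}.
We put $\nu=(m+1)s$, $N=\nu^2$, and $H_0=\diag(\lambda_a)$, ordered by group.
\item A polynomial map $F:\C^{\nu\times\nu}\times\R^{o(N)}\to\C^{\nu\times\nu}$ of bounded total degree, holomorphic and of degree less than $m$ in its first argument.
\item A fraction $e^{-o(N)}$ of the $W\in\mathrm U(\nu)$, for each of which some $z$ gives
$\norm{F(WH_0W^*,z)-Wg(H_0)W^*}_F=o(\sqrt\nu)$, uniformly in $W$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that such a sequence exists.
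Replace $g$ by a polynomial that interpolates it at the $\lambda_a$.
All asymptotic bounds below are uniform in $W$.
All choices can be made measurably, since the conditions involved are semialgebraic.

\emph{Step 1: a recursion for derivatives.}
For invertible $W$, put
\[
\Psi(W,H):=F(WHW^{-1},z)-Wg(H)W^{-1}.
\]
This is holomorphic in $W$ and satisfies $\Psi(W,THT^{-1})=\Psi(WT,H)$.
Let $\mathfrak r_j$ be the space of real matrices supported on the rows $C_{j-1}$ and the columns $C_j\cup\cdots\cup C_m$.
Let $\mathfrak b_j\subset\mathfrak r_j$ consist of those supported on the block $C_{j-1}\times C_j$.
For $x_i\in\mathfrak r_i$, define
\[
Q_j(W,z;x_1,\ldots,x_j):=\partial_{t_1}\cdots\partial_{t_j}\Big|_{t=0}\Psi\Bigl(W,\ H_0+\sum_{i\le j}t_i\,w\circ x_i\Bigr).
\]
This is multilinear in the $x_i$.
For unitary $W$ it is a polynomial of bounded degree in all its arguments, whatever the degree of $g$.
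From now on $x_i\in\mathfrak b_i$, and we consider the linear maps
\[
L_{j+1}(y):=Q_{j+1}(W,z;x_1,\ldots,x_j,y),\qquad y\in\mathfrak r_{j+1}.
\]

Given $y$, define $G\in\mathfrak r_{j+1}$ by $G_{bc}=w(b,c)y_{bc}/(\lambda_c-\lambda_b)$, and put $T=I+tG$.
Since $G^2=GH_0G=0$, we have $TH_0T^{-1}=H_0+t\,w\circ y$.
For $i\le j$ we have $T^{-1}(w\circ x_i)T=w\circ x_i+t(w\circ x_i)G$, and the last term vanishes unless $i=j$.
Differentiating in $t$ therefore gives
\begin{equation}
L_{j+1}(y)=\partial_t\big|_{t=0}\,Q_j\bigl(W(I+tG),z;x_1,\ldots,x_j\bigr)+L_j(M_jy),
\label{eq:rec}
\end{equation}
where the second term is absent for $j=0$, and $M_j:\mathfrak r_{j+1}\to\mathfrak r_j$ is given by
\[
(M_jy)_{ac}=\sum_{b\in C_j}\frac{w(a,b)\,w(b,c)}{w(a,c)\,(\lambda_c-\lambda_b)}\,(x_j)_{ab}\,y_{bc}
\]
for $c\in C_{j+1}\cup\cdots\cup C_m$, with all other entries zero.
By \eqref{eq:w1}, $\norm G_F\le\norm y_F$.
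By \eqref{eq:w2}, the squared Hilbert--Schmidt norm of $M_j$ is at most $\nu\norm{x_j}_F^2$.

Call a sequence of real-linear maps \emph{negligible} if $\sigma_{\lceil\delta N\rceil}\to0$ for every fixed $\delta>0$.
Equivalently, $\sigma_{r+1}\to0$ for some $r=o(N)$.
Sums and restrictions of negligible maps are negligible.
If $L$ is negligible and $M$ has squared Hilbert--Schmidt norm $O(N)$, then $LM$ is negligible, because $\sigma_{2r-1}(LM)\le\sigma_r(L)\,\sigma_r(M)$ and $\sigma_r(M)^2=O(N/r)$.

Write $G=G'+\mathrm iG''$ with $G',G''$ skew-Hermitian, so that $\norm{G'}_F,\norm{G''}_F\le\norm y_F$.
By holomorphy, the first term of \eqref{eq:rec} equals $\mathrm D_WQ_j[WG']+\mathrm i\,\mathrm D_WQ_j[WG'']$.
Induction on $j$ now proves:
\begin{equation}
\text{if $\mathrm D_WQ_0,\ldots,\mathrm D_WQ_j$ are negligible and all $\norm{x_i}_F^2=O(s)$, then $L_{j+1}$ is negligible.}
\label{eq:negl}
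\end{equation}

\emph{Step 2: the last derivative.}
The $F$-term of $Q_m$ vanishes, because $F$ has degree less than $m$ in its first argument.
An entry of a function of a triangular matrix is a sum over increasing paths, each contributing the product of its entries times the corresponding divided difference \citep[Theorem~4.11]{higham}.
Hence, for unitary $W$,
\begin{equation}
\norm{Q_m}_F=\norm{\Theta_m}_F,
\qquad
(\Theta_m)_{a_0a_m}:=\sum_{a_1,\ldots,a_{m-1}}\kappa(a_0,\ldots,a_m)\prod_{j=1}^m(x_j)_{a_{j-1}a_j}.
\label{eq:last}
\end{equation}

We build $\Theta_m$ one factor at a time.
For $\tau\in C_{j+1}\times\cdots\times C_m$, define $s\times s$ matrices $\Theta_j^{\tau}$ by
\[
\Theta_0^{\tau}:=\diag\bigl(\kappa(a,\tau)\bigr)_{a\in C_0},
\qquad
\Theta_{j+1}^{\tau'}e_c:=\Theta_j^{(c,\tau')}x_{j+1}e_c\quad(c\in C_{j+1}),
\]
where $x_{j+1}$ is identified with its $s\times s$ block.
Averaging over $\tau$, put
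\[
\mathsf S_j:=\operatorname*{avg}_{\tau}\norm{\Theta_j^{\tau}}_F^2,
\qquad
\mathsf T_j:=\operatorname*{avg}_{\tau}\norm{(\Theta_j^{\tau})^{\top}\Theta_j^{\tau}}_F^2 .
\]
These are polynomials of bounded degree in $x_1,\ldots,x_j$.

\emph{Step 3: the induction.}
We prove the following statement for $j=0,\ldots,m$.
There are linear maps $\Omega_i:\R^{o(N)}\to\mathfrak b_i$, $1\le i\le j$, independent of $W$, such that for a fraction $e^{-o(N)}$ of the $W$ one can choose $z$ and $\zeta_1,\ldots,\zeta_j$ for which $x_i=\Omega_i\zeta_i$ satisfy
\begin{equation}
\norm{(Q_0,\ldots,Q_j)}_F=o(\sqrt\nu),
\qquad
\norm{x_i}_F^2<C's,
\qquad
\mathsf S_j>c's,
\qquad
\mathsf T_j<C's .
\label{eq:hyp}
\end{equation}
Here $c',C'>0$ depend only on $j$, $m$, and $\eta$.
For $j=0$ this follows from the hypothesis and \eqref{eq:w3}.
For $j=m$ it contradicts \eqref{eq:last}, since $\mathsf S_m=\norm{\Theta_m}_F^2$.

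Assume the statement for some $j<m$.
Apply Lemma~\ref{lem:flat} to $Q=(Q_0,\ldots,Q_j)$, with side information $(z,\zeta_1,\ldots,\zeta_j)$ and with the strict inequalities in \eqref{eq:hyp} as the constraints.
We have $\epsilon=o(1)$, $B'=o(N)$, and $q=e^{-o(N)}$.
So, for a fraction $e^{-o(N)}$ of the $W$, there is a choice that satisfies \eqref{eq:hyp} and makes $\mathrm D_WQ$ negligible.
This derivative is taken at fixed $z$ and $x_i$, because the $\Omega_i$ do not depend on $W$.
By \eqref{eq:negl}, $L_{j+1}$ is negligible.
Thus there are $r=o(N)$ and orthogonal projectors $P=P(W)$ of rank $r$ on $\mathfrak b_{j+1}$ such that $L_{j+1}$ has norm $o(1)$ on $\ker P$.

Let $\Omega_{j+1}$ have $r+1$ columns in $\mathfrak b_{j+1}$, with independent $\mathcal N(0,1/s)$ entries.
Fix $W$, and choose a unit vector $\zeta_{j+1}\in\ker(P\Omega_{j+1})$ as a function of $P\Omega_{j+1}$.
Since $(I-P)\Omega_{j+1}$ is independent of $P\Omega_{j+1}$, the matrix $x=x_{j+1}=\Omega_{j+1}\zeta_{j+1}$ is a centered Gaussian with covariance $(I-P)/s$.
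In particular, $\E\norm x_F^2\le s$ and $\norm{Q_{j+1}}_F=o(1)\norm x_F$.

The quantity $\mathsf S_{j+1}$ is a positive semidefinite quadratic form $\inprod{x}{\Gamma x}$.
The matrix $\Gamma$ has one diagonal block for each column $c$ of $x$, namely $\operatorname{avg}_{\tau'}(\Theta_j^{(c,\tau')})^{\top}\Theta_j^{(c,\tau')}$.
Hence $\tr\Gamma=s\mathsf S_j$ and $\norm\Gamma_F^2\le s\mathsf T_j$, so
\[
\E\,\mathsf S_{j+1}=\frac{\tr\Gamma-\tr(\Gamma P)}{s}
\ge\mathsf S_j-\frac{\sqrt{rs\mathsf T_j}}{s}
=\mathsf S_j-o(s).
\]

The quantity $\mathsf T_{j+1}$ is convex in $x$, so its mean can only increase if the covariance of $x$ is raised to $I/s$.
In that case the columns of $\Theta_{j+1}^{\tau'}$ are independent Gaussian vectors with covariances $\Sigma_c=\Theta_j^{(c,\tau')}(\Theta_j^{(c,\tau')})^{\top}/s$.
Using $(\tr\Sigma_c)^2\le s\norm{\Sigma_c}_F^2$, we get
\[
\E\norm{(\Theta_{j+1}^{\tau'})^{\top}\Theta_{j+1}^{\tau'}}_F^2
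\le\Bigl\|\sum_c\Sigma_c\Bigr\|_F^2+3\sum_c(\tr\Sigma_c)^2
\le4s\sum_c\norm{\Sigma_c}_F^2 .
\]
Averaging over $\tau'$ gives $\E\,\mathsf T_{j+1}\le4\mathsf T_j$.

The second moment of a positive semidefinite Gaussian quadratic form is at most three times its squared mean.
By the Paley--Zygmund inequality, $\mathsf S_{j+1}$ exceeds half its mean with probability at least $1/12$.
By Markov's inequality, $\norm x_F^2<100s$ and $\mathsf T_{j+1}<400\,\mathsf T_j$ each fail with probability at most $1/100$.
So \eqref{eq:hyp} holds for $j+1$ with probability at least $1/20$, for each of our $W$.
By Fubini's theorem, one fixed $\Omega_{j+1}$ works for a twentieth of them.
This completes the induction.
\end{proof}

\subsection{From the Filter to the Groups}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the theorem fails for some $\Delta$ and $\eta$.
Then there is a sequence of counterexamples, with the model and $D$ fixed, in which every permitted $p$ has more than $K$ exceptional indices and $K/\sqrt B\to\infty$.

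\emph{Step 1: choosing the groups.}
In the symmetric model, apply Lemma~\ref{lem:scalar} to the $\lambda_i\in\cI$.
In the rectangular model, extend $g$ oddly and apply the lemma to the family $\pm\lambda_i$, $\lambda_i\in\cI$.
Its hypothesis holds there, because a polynomial within $\eta$ of $g$ at both $\pm\lambda_i$ has its odd part within $\eta$ of $g$ at $\lambda_i$.
In that model, shrink the groups greedily by a factor $2(m+1)$, so that no original index is used twice.

Next, divide $[-1,1]$ into equal intervals whose number tends to infinity slowly.
Restrict each group to its most frequent interval for $g$, and equalize the sizes.
We obtain groups of size $2s$, with $s/\sqrt B\to\infty$, on each of which $g$ varies by $o(1)$.
Put $\nu=(m+1)s$ and $N=\nu^2$.

\emph{Step 2: passing to complex matrices.}
Sort the values of the $j$th group as $\mu_1\le\cdots\le\mu_{2s}$, and let $C_j$ index $\mu_1,\mu_3,\ldots,\mu_{2s-1}$.
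Let $H_0$ be the $\nu\times\nu$ diagonal matrix of these values, over all $j$.
The full list interlaces the doubled list $(\mu_1,\mu_1,\mu_3,\mu_3,\ldots)$ from above.
By the converse of the interlacing theorem \citep[\S4.3]{horn}, it is the spectrum of $\diag(\mu_1,\mu_1,\mu_3,\mu_3,\ldots)+\xi_j\xi_j^{\top}$ for some real vector $\xi_j$.

Let $\mathcal R$ replace each complex entry $x+\mathrm iy$ by the real block $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$.
Extend each $\xi_j$ by zeros to $\R^{2\nu}$.
For $W\in\mathrm U(\nu)$, put
\begin{equation}
S(W):=\mathcal R(WH_0W^*)+\sum_{j=0}^m y_jy_j^{\top},
\qquad y_j:=\mathcal R(W)\xi_j .
\label{eq:embed}
\end{equation}
This real symmetric matrix has exactly the $2\nu$ chosen values as its eigenvalues.
The matrices $S(I)$ and $\mathcal R(H_0)$ are block diagonal with one block per group, and $g$ varies by $o(1)$ on each group.
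Therefore
\begin{equation}
\norm{g(S(W))-\mathcal R(Wg(H_0)W^*)}_2=o(1).
\label{eq:close}
\end{equation}
Let $A(W)$ be $\Lambda$ with its principal block on the chosen indices replaced by $S(W)$.
It has the same eigenvalues as $\Lambda$ in the symmetric model, and the same singular values in the rectangular model.

\emph{Step 3: averaging.}
Choose $J\to\infty$ with $JB=o(N)$.
Draw $J$ independent copies $(U_i,V_i)$ of $(U,V)$, and run the filter on $A_i=U_iA(W)V_i^{\top}$.
Let $Y_i$ be the chosen principal block of $U_i^{\top}F(A_i,z(A_i))V_i$.

For each fixed $W$, all the $A_i$ lie in $\cA$ with probability at least $2^{-JB}$.
Conditioned on this event, the $Y_i$ are independent and satisfy $\norm{Y_i}_2\le1$.
By Haar invariance and \eqref{eq:response}, they have mean $g(S(W))$.
Hence, with conditional probability at least $1/2$,
\begin{equation}
\Bigl\|\frac1J\sum_iY_i-g(S(W))\Bigr\|_F^2\le\frac{4\nu}{J}.
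\label{eq:avg}
\end{equation}
By Fubini's theorem we can fix the $(U_i,V_i)$ so that \eqref{eq:avg} holds for a fraction $2^{-JB-1}=e^{-o(N)}$ of the $W$.

Treat the vectors $z(A_i)$ and $y_j$ as side information.
They have $JB+2\nu(m+1)=o(N)$ entries in total.
By \eqref{eq:embed}, the average in \eqref{eq:avg} is a polynomial of total degree at most $2\Delta$, and of degree at most $D<m$ in the Hermitian matrix $WH_0W^*$.
Compose it with the real-linear left inverse of $\mathcal R$ that contracts the Frobenius norm.
A polynomial on Hermitian matrices extends to a holomorphic polynomial of the same degree on $\C^{\nu\times\nu}$.
By \eqref{eq:close} and \eqref{eq:avg}, the resulting maps form a sequence that Lemma~\ref{lem:block} excludes.
\end{proof}

\section{Proof of Proposition~\ref{prop:power}}
\label{app:power}

We may take $D=\Delta$.
For $0<\eta\le1$, put $k=\lfloor C(\Delta,\eta)\sqrt B\rfloor+1$ and $\theta=k^{-\gamma}$, and assume $n\ge(4D+6)k$.
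Theorem~\ref{thm:main} leaves fewer than $k$ exceptional indices.
So each window $4jk<i\le(4j+2)k$, for $j=1,\ldots,D+1$, contains a nonexceptional index of each parity.

On the $j$th window, $\abs{\lambda_i}/\theta$ lies in $[(4j+2)^{-\gamma},(4j)^{-\gamma}]$, and these intervals are disjoint.
Lagrange interpolation therefore gives a constant $\ell=\ell(D,\gamma)$, independent of $\eta$, with the following property.
If $\abs p\le\tau$ at one $\lambda_i$ from each window, then the coefficients of $x\mapsto p(\theta x)$ have absolute sum at most $\ell\tau$.

\begin{proof}[Proof of (i)]
Apply Theorem~\ref{thm:main} to $F/(\varepsilon+\theta)$ with $\cI=[-\theta,\theta]$.
We obtain $p$ within $\tau=\varepsilon+\eta(\varepsilon+\theta)$ of $\max\{x,0\}$ at the nonexceptional $\lambda_i\in\cI$.
Using a negative eigenvalue from each window gives $\abs p\le\ell\tau$ on $\cI$.
A positive eigenvalue from the first window then gives $6^{-\gamma}\theta\le(\ell+1)\tau$.
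Choose $\eta=6^{-\gamma}/(2\ell+2)$.
Then $2\eta\theta\le\varepsilon+\eta(\varepsilon+\theta)$, so $\varepsilon\ge\eta\theta/2\ge c_0B^{-\gamma/2}$.
\end{proof}

\begin{proof}[Proof of (ii)]
For the upper bound, apply Theorem~\ref{thm:main} with $\cI=\R$.
The polynomial $p$ is odd and satisfies $\abs p\le2$ at the nonexceptional values.
Hence $\abs{p(x)}\le2\ell x/\theta$ on $[0,\theta]$.
The indices that are exceptional or at most $k$ number at most $2k$, so
\[
\alpha\norm A_*\le\sum_i\lambda_ig(\lambda_i)
\le\sum_{i\le2k}i^{-\gamma}+\eta\norm A_*+2\ell k^{\gamma}\sum_{k<i\le n}i^{-2\gamma}.
\]
Fix $\eta$, so that $k=O(\sqrt B)=o(n)$.
For $\gamma<1$, the first and last terms are $o(n^{1-\gamma})=o(\norm A_*)$.
For $\gamma=1$, they sum to at most $\frac12\log B+O(1)$, while $\norm A_*=\log n+O(1)$.
Letting $\eta\to0$ gives the upper bounds for $\gamma\le1$.
For $\gamma>1$ we use $\alpha^\star\le1$.

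For the lower bound, the output $Y=0$ suffices when $\gamma<1$.
For $\gamma\ge1$ we use the low-rank polar step of \citet{choudhury}, with its small problem solved exactly.
Let $r=\lfloor\sqrt B/2\rfloor$, let $\Omega$ be an $n\times2r$ Gaussian matrix, and let $P$ project onto the range of $A\Omega$.
Then
\[
Y:=\polar(PA)=\bigl((PAA^{\top}P)^{\dagger}\bigr)^{1/2}A=A\Omega\,z\,\Omega^{\top}A^{\top}A
\]
for some $z\in\R^{2r\times2r}$.
This is a $(3,4,B)$-filter with $\norm Y_2\le1$.
By Weyl's inequality,
\[
\inprod AY=\norm{PA}_*\ge\sum_{i\le r}i^{-\gamma}-r\norm{(I-P)A}_2 .
\]
For $r\ge2$ and $2r\le n$, Theorem~10.6 of \citet{halko} gives
\[
\E\norm{(I-P)A}_2\le\Bigl(1+\sqrt{\tfrac r{r-1}}\Bigr)\lambda_{r+1}+\frac{e\sqrt{2r}}{r}\Bigl(\sum_{i>r}\lambda_i^2\Bigr)^{1/2}=O(r^{-\gamma}).
\]
By Markov's inequality and Fubini's theorem, some fixed $\Omega$ achieves $\inprod AY\ge\sum_{i\le r}i^{-\gamma}-O(r^{1-\gamma})$ with probability at least $1/2$.
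Dividing by $\norm A_*$ gives the stated values.
\end{proof}

\end{document}
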